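# Bounded Regret in Structured Bandits, Characterized

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question, left open by Lattimore and Munos (2014), of which instances of a structured bandit admit a bounded expected regret. We answer it for arbitrary structures, in a framework that allows ties and covers finite episodic Markov decision processes. Bounded regret is achievable at an instance if and only if no instance of the model confuses it. It is achievable simultaneously on a set of instances if and only if the same condition holds for some $\sigma$-compact supersets of this set and of the model. For Gaussian bandits, we also determine the price of bounded regret in terms of worst-case regret, which involves an unavoidable iterated logarithm. Finally, we show that the rescaled regret in the example of Bubeck et al. (2013) is equivalent to $2\ln\ln\ln T$.

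## 1 Introduction

In a vanilla $K$-armed bandit, every reasonable strategy plays suboptimal arms infinitely often. This may change when the arms are known to be related. The observations produced by optimal decisions may then be enough to confirm that these decisions are optimal, and the total cost of learning may be finite. The phenomenon has been established in finite models, in linear contextual bandits and in linear Markov decision processes, each time under a condition tailored to the model.

**The question of Lattimore and Munos (2014).** Consider Gaussian arms whose vector of means belongs to a known set. Lattimore and Munos (2014) distinguish three kinds of instances.

- If knowing the mean of the optimal arm *approximately* proves that this arm is optimal, a variant of UCB has bounded regret.
- If knowing this mean *exactly* does not prove it, a logarithmic regret is unavoidable.
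- In the remaining *ambiguous* case, exact knowledge suffices but approximate knowledge does not. Only partial results were obtained there.

Ambiguous instances are common. For example, if all that is known is the value of the best mean, then every instance with a unique optimal arm is ambiguous.

**Overview of our results.** We show that every ambiguous instance admits bounded regret, and we describe exactly the sets of instances on which a single strategy can achieve it. The effect on the regret at any other fixed instance is negligible. The effect on the worst-case regret may be large, and we quantify it.

### 1.1 The setting

There are $K$ decisions and an observation space $\mathcal Y$ with a countably generated $\sigma$-field. An instance $\theta$ specifies, for each $a\in[K]$, a distribution $\nu_a(\theta)$ on $\mathcal Y$ and a mean payoff $\mu_a(\theta)$. Instances belong to a metric space $U$ that is $\sigma$-compact, i.e., a countable union of compact sets. A *model* is an arbitrary subset $\Theta\subseteq U$. We write
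$$\mu^\star(\theta)=\max_a\mu_a(\theta),\qquad \Delta_a(\theta)=\mu^\star(\theta)-\mu_a(\theta),\qquad \mathrm{Opt}(\theta)=\{a:\Delta_a(\theta)=0\}.$$

> **Box A: Protocol**
>
> **Known:** the model $\Theta$. **Unknown:** the instance $\theta\in\Theta$.
>
> **For** $t=1,2,\ldots$
> 1. Pick $A_t\in[K]$ as a measurable function of past observations and of an auxiliary randomization.
> 2. Observe $Y_t\sim\nu_{A_t}(\theta)$.
>
> **Aim:** minimize $R_T(\theta)=\mathbb E_\theta\big[\sum_{t\le T}\Delta_{A_t}(\theta)\big]$.

The regret is *bounded* at $\theta$ if $\sup_TR_T(\theta)<\infty$. A strategy can be run on any instance, so $R_T$ is defined on all of $U$. Our only assumption concerns $U$.

**Assumption 1.** For every decision $a$:

1. $\nu_a$ is continuous in total variation, and $\mu_a$ is continuous.
2. If $\nu_a(\theta)=\nu_a(\theta')$, then $\mu_a(\theta)=\mu_a(\theta')$.
3. There is a finite measurable partition of $\mathcal Y$ into cells such that any two distributions $\nu_a(\theta),\nu_a(\theta')$ are mutually absolutely continuous on each cell to which both give positive mass.

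Let $\mathrm{supp}(\theta)$ be the set of pairs $(a,Q)$ such that $Q$ is a cell with $\nu_a(\theta)(Q)>0$. Then $\mathrm{supp}(\theta)\subseteq\mathrm{supp}(\theta')$ if and only if $\nu_a(\theta)\ll\nu_a(\theta')$ for all $a$.

**Example 1 (Gaussian structured bandits).** Here $U=\mathbb R^K$, $\nu_a(\theta)=\mathcal N(\theta_a,1)$ and $\mu_a(\theta)=\theta_a$. There is a single cell.

**Example 2 (Episodic reinforcement learning).** Instances are the initial distributions, transition kernels and mean rewards of a finite episodic Markov decision process with unit-variance Gaussian rewards. Decisions are deterministic policies, observations are trajectories with their rewards, and cells are state-action sequences. Horizon $1$ gives contextual bandits with finitely many contexts. Ties arise naturally here, since optimal policies may differ on states that they never reach.

**Definition 1.** An instance $\theta'$ *confuses* $\theta$ if
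$$\mathrm{supp}(\theta)\subseteq\mathrm{supp}(\theta'),\qquad \nu_a(\theta')=\nu_a(\theta)\ \text{ for all }a\in\mathrm{Opt}(\theta),\qquad \mu^\star(\theta')>\mu^\star(\theta).$$
We denote by $Z(\Theta)$ the set of instances of $\Theta$ that no element of $\Theta$ confuses.

In the examples above, an instance with a unique optimal decision lies in $Z(\Theta)$ exactly when the constant in the $\ln T$ lower bound of Graves and Lai (1997) vanishes.

**Definition 2.** A strategy is *consistent* on $\Theta$ if for each $\theta\in\Theta$ there exists $\alpha<1$ with $R_T(\theta)=O(T^\alpha)$. It is *uniformly fast convergent* if this holds for all $\alpha>0$.

### 1.2 Overview of our results and comparison to Lattimore and Munos (2014)

**Upper bound: Section 2 and Appendix A.** For ambiguous instances, Lattimore and Munos (2014) state a sufficient condition of Lipschitz type in the two-armed case. Theorem 1 requires no such condition. It modifies any strategy with logarithmic regret so that the regret becomes bounded on a prescribed $\sigma$-compact subset of $Z(\Theta)$, when $\Theta$ is $\sigma$-compact. The additional regret elsewhere is $O((\ln\ln T)^2)$.

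**Characterization: Section 3 and Appendix B.** Theorem 2 is the converse, and Corollary 1 combines the two for arbitrary models. For semialgebraic models, a single strategy achieves the best order of regret, bounded or $\ln T$, at every instance. Some compact models have no such strategy (Proposition 1).

**Worst-case price: Section 4 and Appendices C–D.** Theorem 3 shows that regularity conditions of Lipschitz or Hölder type determine the worst-case regret compatible with bounded regret. Theorem 4 gives the exact growth of the rescaled regret of Bubeck et al. (2013). To our knowledge, the best previous upper bound was $O(\ln\ln T)$, and no valid divergent lower bound was available.

### 1.3 Literature review

**Bounded regret.** Bubeck et al. (2013) and Garivier et al. (2019) obtain bounded regret when the best mean is known. Gupta et al. (2020) and Tirinzoni et al. (2020) treat general structures under separation conditions that exclude ambiguous instances. Jun and Zhang (2020) achieve bounded regret whenever possible in finite models, where ambiguity does not occur.

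For linear models, spanning conditions on optimal features are studied by Hao et al. (2020) and Papini et al. (2021a,b); see also Kang and Kumar (2024). Zhang et al. (2024) obtain constant regret with high probability, which does not imply bounded expected regret.

**Asymptotically optimal strategies.** Under regularity assumptions, Combes et al. (2017), Dong and Ma (2023) and Wagenmaker and Foster (2023) attain the constant of Graves and Lai (1997). When this constant vanishes, attaining it only means that $R_T=o(\ln T)$.

**Sequential testing.** We borrow three ideas from this field. Our trials are tests of power one (Robbins, 1970). Countable unions of closed sets play a similar role in the criterion of Dembo and Peres (1994) for deciding a hypothesis with finitely many errors, which extends the work of Cover (1973) on rational means. The iterated logarithm in our lower bounds comes from the multi-scale argument of Farrell (1964).

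## 2 A strategy based on open-ended trials

Fix $\sigma$-compact sets $B\subseteq\Theta$ with $B\subseteq Z(\Theta)$. We assume that $B$ is not empty, as there is nothing to prove otherwise.

**Features.** Let $(H_i)_{i\ge1}$ enumerate a countable algebra generating the $\sigma$-field of $\mathcal Y$. Define
$$\phi(y)=\big(2^{-i}\mathbf 1_{H_i}(y)\big)_{i\ge1}\in\ell^2,\qquad \Phi_a(\theta)=\int\phi\,\mathrm d\nu_a(\theta).$$
The map $\Phi_a$ is continuous, and $\Phi_a(\theta)$ determines $\nu_a(\theta)$.

**Pieces.** The instances with given values of $\mathrm{Opt}$ and $\mathrm{supp}$ form the intersection of an open set and a closed set, hence a countable union of closed sets. We may therefore write
$$B=\bigcup_{n\ge1}F_n,\qquad \Theta=\bigcup_{i\ge1}G_i,$$
where the $F_n$ and $G_i$ are non-empty compact sets on each of which $\mathrm{Opt}$ and $\mathrm{supp}$ are constant. Denote their values on $F_n$ by $I_n$ and $S_n$. For a family $v=(v_a)$ of vectors of $\ell^2$, let
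$$d_n(v)=\min_{\theta'\in F_n}\ \max_{a\in I_n}\|v_a-\Phi_a(\theta')\|,$$
and write $d_n(\theta)$ for $d_n(\Phi(\theta))$.

We call piece $n$ *risky* for $\theta$ if $S_n\subseteq\mathrm{supp}(\theta)$ and $I_n\not\subseteq\mathrm{Opt}(\theta)$. Finally, we set
$$\delta_n=\inf\Big(\{1\}\cup\{d_n(\theta):\theta\in G_1\cup\dots\cup G_n,\ n\text{ is risky for }\theta\}\Big),$$
$$\varepsilon_j=2j^{-1/8},\qquad \rho_{j,k}=2\sqrt{\frac{j+2\ln(k+1)}{k}}.$$

> **Box B: The trial strategy**
>
> **Inputs:** a base strategy $\pi_0$ and a non-decreasing unbounded function $f:\mathbb N\to[\mathrm e,\infty)$. For $j\ge0$, let $t_j$ be the number of integers $t\ge1$ with $\ln f(t)\le\sqrt j$.
>
> **For** stages $j=1,2,\ldots$
>
> 1. *Exploration.* Play each decision once. Let $\widehat\Phi^{(j)}_a$ be the average of $\phi$ over the $j$ exploration samples of $a$ collected so far.
> 2. *Trials.* Piece $n\le j$ is *eligible* if $2\varepsilon_j<\delta_n$, if $d_n(\widehat\Phi^{(j)})\le\varepsilon_j$, and if every pair of $S_n$ has occurred among the exploration samples. Run a trial for each eligible piece $n$ in turn. A trial consists of cycles $k=1,2,\ldots$, each playing every decision of $I_n$ once. It stops after the first cycle with $d_n(\widetilde\Phi^{(k)})>\rho_{j,k}$, where $\widetilde\Phi^{(k)}$ averages the samples of this trial only. A trial may last forever.
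> 3. *Base strategy.* Run $\pi_0$ for $t_j-t_{j-1}$ further rounds, showing it only its own observations.

**Theorem 1.** *Let $B$ and $\Theta$ be $\sigma$-compact, with $B\subseteq Z(\Theta)$. Denote by $R^0_T$ the regret of $\pi_0$. The strategy of Box B has the following properties.*

*(a) For every $\theta\in\Theta$, there is a constant $C_\theta$ such that $R_T(\theta)\le R^0_T(\theta)+C_\theta\ln^2f(T)$ for all $T$.*

*(b) Its regret is bounded at every $\theta\in B$ such that $R^0_T(\theta)=O(f(T))$.*

**Cases of interest.** The main case is that of a base strategy with logarithmic regret, with $f(T)=\mathrm e+\ln T$. The additional regret is then $O((\ln\ln T)^2)$. In particular, if $\pi_0$ attains the constant of Graves and Lai (1997) at some instance, so does the modified strategy.

**Intuition of the proof.** The trial of a piece containing $\theta$ suffers no regret and is likely never to stop. The trial of a risky piece has a finite expected length. The difficulty is that there are infinitely many pieces, and that these lengths may grow arbitrarily fast with $n$.

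The condition $2\varepsilon_j<\delta_n$ deals with this. It postpones piece $n$ until the exploration samples can separate it from all the instances of $G_1\cup\dots\cup G_n$ for which it is risky. Any given instance is protected in this way from all but finitely many pieces.

## 3 Lower bounds / Characterization of bounded regret

### 3.1 General lower bound

For a strategy $\pi$, let $B(\pi)$ be the set of instances of $U$ at which its regret is bounded. Let $\Theta(\pi)$ be the set of instances at which its regret is $O(T^\alpha)$ for some $\alpha<1$.

**Theorem 2.** *For every strategy $\pi$, the sets $B(\pi)\subseteq\Theta(\pi)$ are $\sigma$-compact. If $\theta\in B(\pi)$ and $\theta'\in U$ confuses $\theta$, then $\liminf_T R_T(\theta')/T>0$. In particular, $B(\pi)\subseteq Z(\Theta(\pi))$.*

### 3.2 Characterization of the sets of bounded regret

**Corollary 1.** *For arbitrary sets $B\subseteq\Theta\subseteq U$, the following statements are equivalent.*

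1. *Some strategy is consistent on $\Theta$ and has bounded regret at every instance of $B$.*
2. *Some strategy has regret $O(\ln^2T)$ at every instance of $\Theta$ and bounded regret at every instance of $B$.*
3. *There are $\sigma$-compact sets $B'\supseteq B$ and $\Theta'\supseteq\Theta$ with $B'\subseteq Z(\Theta')$.*

*In Examples 1 and 2, one may replace $O(\ln^2T)$ with $O(\ln T)$.*

In most cases of interest, the topological part of this condition holds automatically.

**Corollary 2.**

*(a) For any model $\Theta$ and any $\theta\in\Theta$, some consistent strategy has bounded regret at $\theta$ if and only if $\theta\in Z(\Theta)$.*

*(b) If $\Theta$ is $\sigma$-compact, some consistent strategy has bounded regret on all of $Z(\Theta)$ if and only if $Z(\Theta)$ is $\sigma$-compact. In particular, bounded regret on all of $\Theta$ is achievable if and only if $Z(\Theta)=\Theta$.*

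*(c) Let $\Theta$ be a semialgebraic model in Example 1 or 2. A single strategy has bounded regret on $Z(\Theta)$ and regret $O(\ln T)$ on $\Theta\setminus Z(\Theta)$. On the latter set, all uniformly fast convergent strategies satisfy $\liminf R_T/\ln T>0$.*

Statement (a) settles the ambiguous case. Statement (c) covers every structure defined by finitely many polynomial equalities and inequalities, including linear, sparse, low-rank and unimodal ones. The next result shows that $\sigma$-compactness cannot be removed from Corollary 1.

**Proposition 1.** *Consider Gaussian bandits with two arms.*

*(a) There is a compact model $\Theta$ such that every consistent strategy has unbounded regret at some instance of $Z(\Theta)$.*

*(b) There is a model $\Theta$ with $Z(\Theta)=\Theta$ on which every strategy has unbounded regret at some instance.*

## 4 The price of bounded regret in Gaussian bandits

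We now work in Example 1, with a model $\Theta\subseteq[0,1]^K$, and study the worst-case regret $W_T=\sup_{\theta'\in\Theta}R_T(\theta')$. For $\theta\in\Theta$ with a unique optimal arm $a$, define
$$\omega_\theta(\varepsilon)=\sup\big\{\Delta_a(\theta'):\ \theta'\in\Theta,\ |\theta'_a-\theta_a|\le\varepsilon\big\}.$$
The instance is ambiguous when $\omega_\theta$ vanishes at $0$ and nowhere else. Let $Z_\gamma$ be the set of instances with a unique optimal arm and with $\sup_{\varepsilon>0}\omega_\theta(\varepsilon)/\varepsilon^\gamma<\infty$.

**Theorem 3.** *Let $\Theta\subseteq[0,1]^K$ be arbitrary.*

*(a) For every $\gamma\in(0,2)$, some strategy has bounded regret at every instance of $Z_\gamma$, regret $O(\ln T)$ at every instance of $\Theta$, and*
$$W_T=O\Big(\sqrt T+T^{1-\gamma/2}(\ln\ln T)^{\gamma/2}\Big).$$

*(b) If a strategy has bounded regret at some $\theta\in\Theta$ with a unique optimal arm, then there exists $c>0$ such that, for infinitely many $T$,*
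$$W_T\ \ge\ c\,T\,\omega_\theta\Big(\tfrac12\sqrt{(\ln\ln T)/T}\Big).$$

The two bounds match, iterated logarithm included, when $\omega_\theta(\varepsilon)$ is of order $\varepsilon^\gamma$ with $\gamma\in(0,1]$. This is the case for $\theta=(1/2,0)$ in the model
$$\{(1/2,0)\}\cup\big\{(1/2-x,\ 1/2-x+x^\gamma/2):0<x\le1/2\big\}.$$
For $\gamma=0$, this model still admits bounded regret everywhere by Corollary 2(b), but only with $W_T\ne o(T)$.

If $\Theta$ is semialgebraic, so is $\omega_\theta$. By the Puiseux expansion of semialgebraic functions, either $\omega_\theta(\varepsilon)\sim c\,\varepsilon^{\gamma(\theta)}$ as $\varepsilon\downarrow0$, with $c>0$ and $\gamma(\theta)\ge0$, or $\omega_\theta$ vanishes near $0$. In the latter case we set $\gamma(\theta)=\infty$.

**Corollary 3.** *Let $\Theta\subseteq[0,1]^K$ be semialgebraic, let $\theta\in\Theta$ have a unique optimal arm, and let $\alpha\in[1/2,1)$. Bounded regret at $\theta$ is compatible with $W_T=O(T^\alpha)$ if and only if $\gamma(\theta)>2(1-\alpha)$.*

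*Proof.* If the inequality holds, apply Theorem 3(a) with $2(1-\alpha)<\gamma<\min\{2,\gamma(\theta)\}$. Otherwise, Theorem 3(b) gives $W_T\ge c'\,T^\alpha(\ln\ln T)^{1-\alpha}$ infinitely often, for some $c'>0$. ∎

**The example of Bubeck et al. (2013).** Consider the instances $\theta^0=(0,-1)$ and $\theta^\Delta=(-\Delta,0)$ for $\Delta\in(0,1]$, which all have best mean $0$. The rescaled regret is
$$V_T=\inf_\pi\ \max\Big\{R_T(\theta^0),\ \sup_{\Delta\in(0,1]}\Delta\,R_T(\theta^\Delta)\Big\},$$
where the strategy may depend on $T$. It measures whether knowing the best mean allows a regret of order $1/\Delta$ without knowing the gap $\Delta$. Bubeck et al. (2013) stated a lower bound of order $\ln T$. Lattimore and Munos (2014) refuted it by showing that $V_T=O(\ln\ln T)$.

**Theorem 4.** *As $T\to\infty$, we have $V_T=(2+o(1))\ln\ln\ln T$.*

## 5 Conclusion and limitations

We characterized the instances, and the sets of instances, on which a consistent strategy can have bounded regret. In Gaussian bandits, we also determined the worst-case price of this property at instances whose modulus follows a power law.

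Three limitations remain. The strategy of Box B needs distances to the pieces $F_n$, and we claim neither computational efficiency nor optimal constants. Section 4 assumes a unique optimal arm. Finally, the decision set is finite. With a continuum of decisions, infinitely many suboptimal plays may have a summable cost, so a different criterion would be needed.

## Appendix A. Proof of Theorem 1: Analysis of the trial strategy

We draw independent streams of samples in advance: one set for exploration, one for each trial $(j,n)$, and one for $\pi_0$. Eligibility and trial lengths are thereby defined even for stages that are never reached.

**Step 1: Concentration.** Let $\widehat\Phi$ be the average of $\phi$ over $k$ independent samples with mean feature $\Phi$. Since $\|\phi(y)-\phi(y')\|\le1$, we have $\mathbb E\|\widehat\Phi-\Phi\|\le k^{-1/2}$, and changing one sample changes this norm by at most $1/k$. McDiarmid's inequality gives, for all $z\ge1$,
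$$\mathbb P\Big(\|\widehat\Phi-\Phi\|>2\sqrt{z/k}\Big)\le\mathrm e^{-z}.\tag{1}$$
In particular, the event $\mathcal E_j=\{\max_a\|\widehat\Phi^{(j)}_a-\Phi_a(\theta)\|\le\varepsilon_j\}$ fails with probability at most $K\exp(-j^{3/4})$.

**Lemma 1.** *Consider the trial of piece $n$ at stage $j$, under the instance $\theta$. If $\theta\in F_n$, it stops with probability at most $K\mathrm e^{-j}$. If $d=d_n(\theta)>0$, its expected number of cycles is at most $1+K+(48j)^2/d^4$.*

*Proof.* The function $d_n$ is $1$-Lipschitz for the maximum over $a\in I_n$ of the norms. By (1),
$$\mathbb P\big(|d_n(\widetilde\Phi^{(k)})-d_n(\theta)|>\rho_{j,k}\big)\le K\mathrm e^{-j}(k+1)^{-2}.$$
Summing over $k$ proves the first claim.

If $2\rho_{j,k}<d$, the same quantity bounds the probability of continuing after cycle $k$. If $2\rho_{j,k}\ge d$, then $\ln(k+1)\le\sqrt k$ gives $kd^2\le48j\sqrt k$, that is, $k\le(48j)^2/d^4$. Summing the probabilities of continuing over $k\ge0$ proves the second claim. ∎

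**Step 2: Risky pieces are at a positive distance.** Let $\theta\in\Theta$, let $n$ be risky for $\theta$, and suppose that $d_n(\theta)=0$. Some $\theta'\in F_n$ then has the same distributions as $\theta$ on $I_n=\mathrm{Opt}(\theta')$, hence the same mean payoffs there. Moreover, $\mathrm{supp}(\theta')\subseteq\mathrm{supp}(\theta)$.

As $\theta$ does not confuse $\theta'$, we have $\mu^\star(\theta)\le\mu^\star(\theta')$. Every decision of $I_n$ is therefore optimal for $\theta$, which contradicts riskiness. Thus $d_n(\theta)>0$.

Riskiness of $n$ is constant on each compact set $G_i$, and $d_n$ is continuous. It follows that $\delta_n>0$.

**Step 3 (core step): The total cost of trials is finite.** Fix $\theta\in G_i$. If piece $n$ is not risky for $\theta$, then either $S_n\not\subseteq\mathrm{supp}(\theta)$ and the piece is almost surely never eligible, or its trials only play optimal decisions. So only risky pieces contribute to the regret. By Step 2,
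$$\eta=\min\big(\{1\}\cup\{d_n(\theta):n<i,\ n\text{ is risky for }\theta\}\big)>0.$$

Let $n\le j$ be risky, with $2\varepsilon_j<\delta_n$. If $n<i$, then $d_n(\theta)\ge\eta$. If $n\ge i$, then $d_n(\theta)\ge\delta_n>2\varepsilon_j$. This has two consequences.

- By Lemma 1, the trial $(j,n)$ has an expected regret of at most $C j^3$, where $C$ depends on $\theta$ but not on $j$ or $n$.
- If $2\varepsilon_j<\eta$, then $d_n(\theta)>2\varepsilon_j$ in both cases. On $\mathcal E_j$ we get $d_n(\widehat\Phi^{(j)})>\varepsilon_j$, so piece $n$ is not eligible.

Trial samples are independent of exploration samples, and stage $j$ has at most $j$ trials. The expected regret of all trials together is therefore at most
$$\sum_{j\ge1}Cj^4\Big(\mathbf 1\{2\varepsilon_j\ge\eta\}+K\exp(-j^{3/4})\Big)<\infty.$$

**Step 4: Proof of (a).** If stage $j+1$ has begun by round $T$, then $t_j<T$, and hence $j<\ln^2f(T)$. There are thus at most $K(1+\ln^2f(T))$ exploration rounds.

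The rounds given to $\pi_0$ form an initial segment, of length at most $T$, of a stand-alone run of $\pi_0$. Gaps are non-negative, so these rounds contribute at most $R^0_T(\theta)$. Step 3 accounts for the remaining rounds.

**Step 5: Proof of (b).** Let $\theta\in F_n$, and let $p>0$ be the smallest probability under $\theta$ of a pair of $S_n$. Denote by $q_j$ the probability that all trials of stage $j$ are completed, so that the third part of this stage is reached.

Since $\delta_n>0$, we have $n\le j$ and $2\varepsilon_j<\delta_n$ for all large $j$. For such $j$, the third part is reached only if $\mathcal E_j$ fails, or a pair of $S_n$ has not occurred, or the trial $(j,n)$ stops. Therefore
$$q_j\le K\exp(-j^{3/4})+|S_n|(1-p)^j+K\mathrm e^{-j}.$$

The expected number of exploration rounds is $K(1+\sum_jq_j)$, which is finite. The event defining $q_j$ is independent of the run of $\pi_0$. The rounds given to $\pi_0$ thus contribute at most $\sum_jq_jR^0_{t_j}(\theta)$. This sum is finite because $R^0_{t_j}(\theta)=O(\mathrm e^{\sqrt j})$. Together with Step 3, this proves (b). ∎

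## Appendix B. Proofs of the results of Section 3

From now on, in lower bounds, the $k$-th play of decision $a$ reveals the $k$-th term of an i.i.d. stream with distribution $\nu_a$.

### B.1 Proof of Theorem 2

**Step 1: Topology.** The first $T$ rounds depend only on the auxiliary randomization and on the first $T$ terms of each stream. The total variation distance between their distributions under $\theta$ and $\theta'$ is at most $T\sum_a\mathrm{TV}(\nu_a(\theta),\nu_a(\theta'))$. Hence $R_T$ is continuous on $U$. The sets
$$B(\pi)=\bigcup_{n\ge1}\bigcap_{T\ge1}\{R_T\le n\},\qquad \Theta(\pi)=\bigcup_{n\ge1}\bigcap_{T\ge1}\{R_T\le nT^{1-1/n}\}$$
are thus countable unions of closed subsets of a $\sigma$-compact space, and are $\sigma$-compact.

**Step 2: Change of measure.** Let $\theta\in B(\pi)$. Under $\theta$, the total number of plays outside $\mathrm{Opt}(\theta)$ has a finite expectation. Choose $m$ such that the event $E$ that this number is at most $m$ has positive probability.

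One can determine whether $E$ holds by running the strategy until it requests an $(m+1)$-th such play. Therefore $E$ depends only on the auxiliary randomization, on the streams of the decisions in $\mathrm{Opt}(\theta)$, and on the first $m$ terms of the other streams.

Suppose that $\theta'$ confuses $\theta$. The joint distribution of these variables under $\theta$ is then absolutely continuous with respect to their joint distribution under $\theta'$. Hence $\mathbb P_{\theta'}(E)>0$. Under $\theta'$, every decision of $\mathrm{Opt}(\theta)$ has gap $\mu^\star(\theta')-\mu^\star(\theta)>0$, so that for $T\ge m$,
$$R_T(\theta')\ge\mathbb P_{\theta'}(E)\,(T-m)\,\big(\mu^\star(\theta')-\mu^\star(\theta)\big).\qquad∎$$

### B.2 Proof of Corollary 1

We first need a base strategy.

**Lemma 2.** *Some strategy has regret $O(\ln^2T)$ at every instance of $U$.*

*Proof.* Write $U$ as the union of an increasing sequence of compact sets $U_i$, and let $n_t=\lceil\ln^2(t+1)\rceil$. At round $t$, if some decision has fewer than $n_t$ exploration samples, play it to get one more.

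Otherwise, let $\widehat\Phi$ average the first $n_t$ exploration samples of each decision. Find the smallest $i$ for which some $\theta'\in U_i$ satisfies $\max_a\|\Phi_a(\theta')-\widehat\Phi_a\|\le\varepsilon_{n_t}$. Play the first decision that is optimal for such a $\theta'$. If there is no such $i$, play decision $1$.

Fix $\theta\in U_i$. There exists $\eta>0$ such that every $\theta'\in U_i$ with $\max_a\|\Phi_a(\theta')-\Phi_a(\theta)\|\le\eta$ satisfies $\mathrm{Opt}(\theta')\subseteq\mathrm{Opt}(\theta)$. Indeed, compactness would otherwise give an instance with the same distributions as $\theta$ and an optimal decision outside $\mathrm{Opt}(\theta)$, against Assumption 1(2).

Once $2\varepsilon_{n_t}\le\eta$, inequality (1) shows that round $t$ is a suboptimal non-exploration round with probability at most $K\exp(-n_t^{3/4})$. These probabilities are summable, and there are at most $Kn_T$ exploration rounds. ∎

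Statement 2 of the corollary clearly implies statement 1. Theorem 2 shows that 1 implies 3, with $B'=B(\pi)$ and $\Theta'=\Theta(\pi)$.

To see that 3 implies 2, apply Theorem 1 to $B'$ and $\Theta'$, with the strategy of Lemma 2 and $f(T)=\mathrm e+\ln^2T$. In Examples 1 and 2, one may instead use $f(T)=\mathrm e+\ln T$ and any strategy with logarithmic regret on $U$.

In Example 1, UCB is such a strategy. In Example 2, use as the index of a policy its largest value over the usual confidence intervals, of widths $O(\sqrt{\ln t/\text{count}})$, for the probability and the mean total reward of each state-action sequence. These intervals are computed from the plays of that policy, and sequences not yet observed call for care when mean rewards are unbounded. We therefore take the logarithmic claims for Example 2, here and in Corollary 2(c), with the standard convention that mean rewards lie in $[0,1]$. Total rewards are then sub-Gaussian with a known parameter, and plain UCB over policies applies. ∎

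### B.3 Proof of Corollary 2

(a) Necessity follows from Theorem 2. Conversely, let $\theta\in Z(\Theta)$. The instances of $U$ that confuse $\theta$ form the intersection of a closed set and an open set. Its complement $\Theta'$ is $\sigma$-compact and contains $\Theta$. Apply Corollary 1 with $B'=\{\theta\}$.

(b) If $\pi$ is such a strategy, Theorem 2 gives $Z(\Theta)=\Theta\cap B(\pi)$, which is $\sigma$-compact. The converse is Corollary 1.

(c) Mean payoffs and probabilities of cells are polynomials in the parameters. Two distributions $\nu_a(\theta)$ and $\nu_a(\theta')$ coincide if and only if they give the same probability to every cell and have the same Gaussian means on every cell of positive probability. Confusion is thus a semialgebraic relation.

By the Tarski–Seidenberg theorem, $Z(\Theta)$ is semialgebraic. Semialgebraic sets are $\sigma$-compact, so Corollary 1 gives the upper bounds.

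The lower bound is the classical argument. Let $\theta'\in\Theta$ confuse $\theta$. In both examples, $\kappa=\max_a\mathrm{KL}(\nu_a(\theta),\nu_a(\theta'))$ is finite, and it is positive. Let $N$ count the plays outside $\mathrm{Opt}(\theta)$ up to round $T$. The chain rule and the Bretagnolle–Huber inequality give
$$\mathbb P_\theta(N\ge T/2)+\mathbb P_{\theta'}(N<T/2)\ge\tfrac12\exp\big(-\kappa\,\mathbb E_\theta[N]\big).$$
For a uniformly fast convergent strategy, the left-hand side is $O(T^{\alpha-1})$ for all $\alpha>0$. Hence $\liminf\mathbb E_\theta[N]/\ln T\ge1/\kappa$. ∎

### B.4 Proof of Proposition 1

(a) Let $\Theta$ consist of the points $(x,-1)$ and $(x,x)$ for $x\in[0,1]$, together with the points $(p/q,\ p/q+1/q)$ for all irreducible fractions $p/q\in[0,1]$. The latter points accumulate only on the diagonal, so $\Theta$ is compact. The instance $(x,-1)$ belongs to $Z(\Theta)$ if and only if $x$ is irrational.

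If a consistent strategy $\pi$ had bounded regret on $Z(\Theta)$, Theorem 2 would show that $\{x\in[0,1]:(x,-1)\in B(\pi)\}$ is $\sigma$-compact and equal to the set of irrational numbers of $[0,1]$. Baire's theorem rules this out.

(b) Let $\Theta$ consist of the points $(2,y)$ for irrational $y\in[0,1]$ and of the points $(-1,y)$ for rational $y\in[0,1]$. No element of $\Theta$ confuses another.

Suppose that $\Theta\subseteq B(\pi)$. For rational $y$, the instance $(2,y)\in U$ confuses $(-1,y)$, and so lies outside $B(\pi)$. The $\sigma$-compact set $\{y\in[0,1]:(2,y)\in B(\pi)\}$ is then the set of irrational numbers of $[0,1]$, which is again impossible. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bound

**Step 1: Sharper trials.** A trial of arm $a$ against a set $X\subseteq\mathbb R$ at stage $j$ plays $a$ until the average of its $k$ fresh samples is at a distance from $X$ larger than
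$$\rho'_{j,k}=2\sqrt{\frac{j+2\ln(2+\log_2k)}{k}}\ \le\ \rho_{j,k}.$$
If $X$ is empty, the trial lasts one round.

**Lemma 3.** *Let $\ell$ be the length of this trial under $\theta$, with $X\neq\varnothing$, and let $d=\mathrm{dist}(\theta_a,X)$. If $d=0$, then $\mathbb P(\ell<\infty)\le2\mathrm e^{-j}$. In all cases, for $k\ge1$,*
$$\mathbb P(\ell>k)\le\mathbf 1\{d<2\rho'_{j,k}\}+2\mathrm e^{-kd^2/8}.$$

*Proof.* Let $\Sigma_k$ be the sum of the first $k$ centered samples, and let $z_i=j+2\ln(2+i)$. For $2^i\le k<2^{i+1}$, we have $k\rho'_{j,k}\ge\sqrt{2^{i+2}z_i}$. The Gaussian maximal inequality gives
$$\mathbb P\Big(\max_{k\le2^{i+1}}|\Sigma_k|>\sqrt{2^{i+2}z_i}\Big)\le2\mathrm e^{-z_i}.$$
Summing over $i\ge0$ proves the first claim. For the second, if $d\ge2\rho'_{j,k}$, then continuing after $k$ samples requires $|\Sigma_k|\ge kd/2$. ∎

**Step 2: The strategy.** Define
$$X_{a,j}=\big\{x\in\mathbb R:\ \Delta_a(\theta')\le j\,|\theta'_a-x|^\gamma\ \text{ for all }\theta'\in\Theta\big\}.$$
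We use Box B with $f(T)=\mathrm e+\ln T$. The base strategy is the anytime version of MOSS (Degenne and Perchet, 2016). For sub-Gaussian arms with means in $[0,1]$, its regret is $O(\sqrt{KT})$ uniformly and $O(\ln T)$ at each instance.

We replace the second part of stage $j$ with the following rule. If the exploration average of some arm $a$ exceeds all the others by more than $2\varepsilon_j$, run a trial of $a$ against $X_{a,j}$.

Under any instance, all exploration averages are within $\varepsilon_j$ of their means, except on an event of probability at most $p_j=2K\exp(-2j^{3/4})$. A suboptimal arm can be tried at stage $j$ only on this event.

**Step 3: Cost of the trials.** Fix $\theta'\in\Theta$ and an arm $a$ with $\Delta=\Delta_a(\theta')\in(0,1]$. If $X_{a,j}$ is empty, the trial costs at most $1$. Otherwise, $d=\mathrm{dist}(\theta'_a,X_{a,j})$ satisfies $\Delta\le jd^\gamma$. By Lemma 3, for $T\ge16$,
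$$\Delta\,\mathbb E[\min\{\ell,T\}]\le1+j\sum_{k=1}^T\Big((2\rho'_{j,k})^\gamma+2d^\gamma\mathrm e^{-kd^2/8}\Big)\le C_\gamma\,j^2\,T^{1-\gamma/2}(\ln\ln T)^{\gamma/2}.$$
Here we used that $\rho'_{j,k}\le C\sqrt{j(\ln\ln T)/k}$ for $k\le T$, that $\sup_dd^\gamma\mathrm e^{-kd^2/8}=O(k^{-\gamma/2})$, and that $\gamma<2$. Since $\sum_jj^2p_j<\infty$, all trials together cost $O(T^{1-\gamma/2}(\ln\ln T)^{\gamma/2})$, uniformly over $\Theta$.

Counting as in Lemma 1, we also have $\mathbb E[\ell]\le1+(48j)^2/d^4+16/d^2$, where $d\ge(\Delta/j)^{1/\gamma}$. For fixed $\theta'$, this bound is polynomial in $j$. The total expected cost of trials over an infinite horizon is therefore finite.

**Step 4: Conclusion.** Step 4 of Appendix A bounds the contribution of the other rounds by $R_T^0(\theta')+K(1+\ln^2f(T))$. This gives both the worst-case bound and the $O(\ln T)$ bound.

Finally, let $\theta\in Z_\gamma$, with optimal arm $a$. For $j$ large, $\theta_a\in X_{a,j}$ and all positive gaps exceed $4\varepsilon_j$. The third part of stage $j$ is then reached with probability at most $p_j+2\mathrm e^{-j}$. We conclude as in Step 5 of Appendix A. ∎

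### C.2 Lower bound

The next lemma is a finite-horizon version, for bandits, of the argument of Farrell (1964).

**Lemma 4.** *Fix a strategy, an instance $\theta\in\mathbb R^K$, integers $m\ge1$ and $M\ge2$, and $u>0$. Let $E_t$ be the event that arms other than $1$ are played at most $m$ times in total during the first $t$ rounds. There exists $t\in\{M,M^2,\ldots,M^M\}$ such that*
$$\mathbb P_{\theta'}(E_t)\ \ge\ \mathrm e^{-m/2-u\sqrt m}\Big(\mathbb P_\theta(E_{M^M})-2M^{-1/4}-u^{-2}\Big)$$
*for all $\theta'$ with $|\theta'_1-\theta_1|\le\sqrt{(\ln M)/(2t)}$ and $|\theta'_a-\theta_a|\le1$ for $a\ne1$.*

*Proof.* The events $E_t$ decrease with $t$, so the $M$ events $E_{t/M}\setminus E_t$ are disjoint. Choose $t$ such that $\mathbb P_\theta(E_{t/M}\setminus E_t)\le1/M$.

We first change the mean of arm $1$ only. Let $x=\theta'_1-\theta_1$ and $\theta''=(\theta'_1,\theta_2,\ldots,\theta_K)$. The likelihood ratio of the first $t$ terms of the stream of arm $1$ has second moment $\mathrm e^{tx^2}\le\sqrt M$ under $\theta$. By the Cauchy–Schwarz inequality,
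$$\mathbb P_{\theta''}(E_{t/M}\setminus E_t)\le M^{-1/4}.$$
By Pinsker's inequality,
$$\big|\mathbb P_{\theta''}(E_{t/M})-\mathbb P_\theta(E_{t/M})\big|\le\frac{|x|}2\sqrt{\frac tM}\le\sqrt{\frac{\ln M}{8M}}\le M^{-1/4}.$$
Therefore $\mathbb P_{\theta''}(E_t)\ge\mathbb P_\theta(E_{M^M})-2M^{-1/4}$.

We now change the other means. Let $b_a=\theta_a-\theta'_a$ and $\xi_s=Y_s-\theta''_{A_s}$. The log-likelihood ratio of $\theta''$ to $\theta'$ over the first $t$ rounds is
$$\sum_{s\le t:\ A_s\ne1}\big(b_{A_s}^2/2+b_{A_s}\xi_s\big).$$
Let $G$ be the sum of the terms $b_{A_s}\xi_s$ over the first $m$ such rounds, or over all of them if there are fewer. Under $\theta''$, it is a sum of martingale increments with $\mathbb E[G^2]\le m$. Thus $G\le u\sqrt m$ with probability at least $1-u^{-2}$.

On $E_t\cap\{G\le u\sqrt m\}$, the log-likelihood ratio is at most $m/2+u\sqrt m$. The claim follows by a change of measure on this event. ∎

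We now prove Theorem 3(b). Relabel the arms so that arm $1$ is optimal for $\theta$. As the regret is bounded at $\theta$, there exists $m\ge1$ such that $\mathbb P_\theta(E_t)\ge3/4$ for all $t$.

Apply Lemma 4 with $u=2$ and any $M\ge\max\{8^4,2m\}$. It provides some $t\ge M$ at which $\mathbb P_{\theta'}(E_t)\ge c_0=\mathrm e^{-m/2-2\sqrt m}/4$, for all $\theta'\in\Theta$ with $|\theta'_1-\theta_1|\le\sqrt{(\ln M)/(2t)}$. For these instances,
$$R_t(\theta')\ge c_0\,(t-m)\,\Delta_1(\theta')\ge\frac{c_0}2\,t\,\Delta_1(\theta').$$
Since $t\le M^M$, we have $\ln\ln t\le2\ln M$. Taking the supremum over $\theta'$ gives
$$W_t\ge\frac{c_0}2\,t\,\omega_\theta\Big(\tfrac12\sqrt{(\ln\ln t)/t}\Big).$$
As $M$ is arbitrarily large, this holds for infinitely many $t$. ∎

## Appendix D. Proof of Theorem 4

Let $L=\ln\ln\ln T$, with $T$ large. The regret $R_T(\theta^0)$ is the expected number of plays of arm $2$. The quantity $\Delta R_T(\theta^\Delta)$ is $\Delta^2$ times the expected number of plays of arm $1$.

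### D.1 Lower bound

Fix $\eta\in(0,1)$, and consider a strategy with $R_T(\theta^0)\le(2-2\eta)L$. Let $m=\lfloor(2-\eta)L\rfloor$. By Markov's inequality,
$$\mathbb P_{\theta^0}(E_T)\ge1-\frac{2-2\eta}{2-\eta}\ge\frac\eta2.$$

Apply Lemma 4 to $\theta^0$, with $u=\sqrt{8/\eta}$ and $M=\lfloor\sqrt{\ln T}\rfloor$. We have $M^M\le T$. For $T$ large enough, we also have $2M^{-1/4}\le\eta/8$ and $M\ge2m$.

Let $t$ be given by the lemma, and let $\Delta=\sqrt{(\ln M)/(2t)}\le1$. The instance $\theta^\Delta$ satisfies the conditions of the lemma. Therefore
$$\Delta R_T(\theta^\Delta)\ge\Delta^2\,(t-m)\,\mathbb P_{\theta^\Delta}(E_t)\ge\frac{\eta\ln M}{16}\,\mathrm e^{-m/2-u\sqrt m}.$$
Since $\ln M\sim\mathrm e^L/2$, the right-hand side is at least $\exp(\eta L/2-O(\sqrt L))$. This exceeds $2L$ for all $T$ beyond a threshold that depends only on $\eta$. Hence $\liminf V_T/L\ge2-2\eta$, and we let $\eta\to0$.

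### D.2 Upper bound

Let $\Lambda$ be the sum of $-Y-1/2$ over all samples $Y$ of arm $2$ seen so far. This is the log-likelihood ratio of $\mathcal N(-1,1)$ to $\mathcal N(0,1)$. In stage $j=1,2,\ldots$, the strategy plays arm $2$ as long as $\Lambda\le L+j$. It then runs a trial of arm $1$ against $X=\{0\}$, as defined in Appendix C.1.

**Under $\theta^\Delta$.** The process $\mathrm e^\Lambda$ is a non-negative martingale with mean $1$. By Ville's inequality, the $j$-th trial takes place with probability at most $\mathrm e^{-L-j}$. By Lemma 3 with $d=\Delta$, its length $\ell$ satisfies
$$\Delta^2\,\mathbb E[\min\{\ell,T\}]\le1+16\big(j+2\ln(2+\log_2T)\big)+16.$$
The samples of this trial are fresh, and $\mathrm e^{-L}=1/\ln\ln T$. Summing over $j$ gives $\Delta R_T(\theta^\Delta)=O(1)$, uniformly in $\Delta\in(0,1]$ and in $T$.

**Under $\theta^0$.** Let $J$ be the index of the first trial that never stops. By Lemma 3, $\mathbb P(J>j)\le2\mathrm e^{-j}$, so $\mathbb E[J]=O(1)$. Moreover, $J$ is independent of the stream of arm $2$.

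The total number of plays of arm $2$ is at most the first passage time above $L+J$ of a random walk with $\mathcal N(1/2,1)$ increments. For increments $\xi$ with positive mean, the expected overshoot over any non-negative level is at most $\mathbb E[\xi^2]/\mathbb E[\xi]$ (Lorden, 1970), which here equals $5/2$. Wald's identity then gives
$$R_T(\theta^0)\le2\big(L+\mathbb E[J]+5/2\big)=2L+O(1).$$
Thus $V_T\le2L+O(1)$, which completes the proof. ∎
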